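\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\up}{\mathrm{UP}}
\newcommand{\fewp}{\mathrm{FewP}}
\newcommand{\ppoly}{\mathrm{P/poly}}
\newcommand{\Avoid}{\mathrm{Avoid}}
\newcommand{\Excl}{\mathrm{Excl}}
\newcommand{\pair}[1]{\langle #1\rangle}

\begin{document}
\sloppy
\title{The Quantized Opacity of Backbones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of a backbone can be found when a large one is
known to exist. A backbone of a satisfiable boolean formula is a set of
variables on which all satisfying assignments agree. Hemaspaandra and
Narv\'aez showed that if $\p\neq\np\cap\conp$, then there are
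polynomial-time recognizable sets of formulas whose backbones cover almost
half of the variables and yet are hard to find. For $0<\beta<1$, let
$Y(\beta)$ be the supremum of the backbone sizes, as a fraction of the
variables, that can be found in deterministic polynomial time on every
polynomial-time recognizable set of formulas with backbones of relative
size at least $\beta$. We prove unconditionally that
\[
Y(\beta)=\max\{0,\,1-\kappa(1-\beta)\}
\]
for a single constant $\kappa$ that is a positive \emph{integer} or
infinity. The threshold for hiding an entire backbone is $1-1/\kappa$, and
so is one of $0,\frac12,\frac23,\frac34,\ldots,1$. Every value of $\kappa$
occurs relative to some oracle, and no relativizing proof gets past one
half from the hypothesis $\p\neq\np\cap\conp$. For polynomial-size circuits
only the two extreme behaviors are possible, and the hard one holds if
$\np\cap\conp\not\subseteq\ppoly$.\\[5pt]
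Key Words: structural complexity theory, backbones, disjoint NP sets,
relativization.
\end{abstract}

\section{Introduction}

Backbones are a standard tool for describing the solutions of a SAT
instance. The name goes back to Monasson et al.~\cite{MZKST99}. For
satisfiable formulas, the following definition is equivalent to that of
Williams, Gomes, and Selman~\cite{WGS03}.

\begin{definition}
A variable of a satisfiable boolean formula $F$ is \emph{frozen} if it has
the same value in all satisfying assignments of $F$, and is \emph{free}
otherwise. A \emph{backbone} of $F$ is a set of frozen variables.
\end{definition}

For example, in $x_1\land(x_2\lor x_3)\land(x_2\lor\overline{x_3})$ the
variables $x_1$ and $x_2$ are frozen and $x_3$ is free.

Hemaspaandra and Narv\'aez~\cite{HN17} showed that a backbone can be hard
to find even when its existence is evident. They proved that if
$\p\neq\np\cap\conp$, then for each $0<\epsilon\le1$ there is a set in P of
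satisfiable formulas, each with a backbone of at least $(50-\epsilon)\%$ of
its variables, on which no polynomial-time function always finds a backbone
of $(2\epsilon)\%$ of the variables.

Their construction has a visible reason for stopping at one half. Each
formula has two designated sets of variables, one of which is a backbone,
and it is hard to tell which. If each set held more than half of the
variables, their intersection would be a nonempty backbone. Is one half
only a feature of that construction, or does it mean something about the
problem? To make the question precise, we consider the whole tradeoff
between what is guaranteed and what can be found.

\begin{definition}\label{d:yield}
Let $0<\beta<1$, and write $n(F)$ for the number of variables of $F$.
\begin{enumerate}
\item A \emph{$\beta$-family} is a set $A\in\p$ of satisfiable formulas
such that each $F\in A$ has $n(F)\ge1$ and has a backbone of size at least
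$\beta\,n(F)$.
\item The family is \emph{opaque} if no polynomial-time function outputs a
nonempty backbone of every $F\in A$.
\item The \emph{yield} $Y(\beta)$ is the supremum of all $\gamma\ge0$ such
that, for every $\beta$-family $A$, some polynomial-time function outputs a
backbone of size at least $\gamma\,n(F)$ for every $F\in A$.
\end{enumerate}
\end{definition}

In this language, the theorem just quoted says that $\p\neq\np\cap\conp$
implies $Y(\beta)=0$ for $\beta<1/2$. If $\p=\np$ then $Y(\beta)=\beta$. One
might expect a continuum of possible curves between $\beta$ and $0$.

We will show, with no complexity assumption, that the only possibilities
are the zero function and the curves $\max\{0,1-\kappa(1-\beta)\}$ with
$\kappa$ a positive integer. Hardness therefore rounds itself up. If there
is an opaque family with 1\% of the variables frozen, then there is one with
half of them frozen. If there is one with 51\% frozen, then there is one
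with two thirds frozen, and 67\% likewise gives three quarters.

We will also show that each of these curves is the true one relative to
some oracle. In particular, there is a relativized world in which
$\p\neq\np\cap\conp$ and yet, for every $\beta>1/2$, a linear-size backbone
can be found on every $\beta$-family. So one half is the exact limit of what
relativizing arguments can obtain from that hypothesis. Stronger standard
hypotheses, such as the hardness of factoring, select the zero function.
Finally, when backbones are sought by polynomial-size circuits, all the
intermediate curves disappear.

Section~\ref{s:results} states and proves the results.
Section~\ref{s:related} then discusses earlier work and the origins of our
techniques. The conclusions and an appendix with one formula construction
follow.

\section{Results}\label{s:results}

Section~\ref{ss:core} determines the form of the yield,
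Section~\ref{ss:circuits} treats circuits, and Section~\ref{ss:oracles}
builds the oracles. We write $[N]$ for $\{1,\ldots,N\}$. A 3CNF formula has
at most three literals per clause.

\subsection{Core Results}\label{ss:core}

Our main result is the following. For $\kappa=\infty$, we read the maximum
in part~1 as $0$ and $1/\kappa$ as $0$.

\begin{theorem}\label{t:main}
There is a $\kappa\in\{1,2,3,\ldots\}\cup\{\infty\}$ such that, for every
$0<\beta<1$:
\begin{enumerate}
\item $Y(\beta)=\max\{0,\,1-\kappa(1-\beta)\}$.
\item An opaque $\beta$-family exists if and only if $\beta\le1-1/\kappa$.
\end{enumerate}
Both parts hold, with the same $\kappa$, if families are required to
consist of 3CNF formulas that are satisfied by the all-false assignment.
\end{theorem}

By the last sentence, the difficulty is not reduced by knowing a satisfying
assignment, and hence the value of every backbone.

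The constant has a description that does not mention formulas. Let
$\Excl(k)$ be the following statement: for all pairwise disjoint
$B_1,\ldots,B_k\in\np$ there is a polynomial-time function
$e:\Sigma^*\to[k]$ such that $x\notin B_{e(x)}$ for all $x$. We call $e$ an
\emph{excluder}. Note that $\Excl(1)$ is false (take $B_1=\Sigma^*$), and
that $\Excl(2)$ says that every two disjoint NP sets are separated by a set
in P. Recall also that FewP is the class of sets accepted by NP machines
with polynomially many accepting paths~\cite{AR88}.

\begin{theorem}\label{t:value}
Let $\kappa$ be as in Theorem~\ref{t:main}.
\begin{enumerate}
\item If $\kappa$ is finite, then it is the least $k$ for which
$\Excl(k+1)$ holds.
\item If $\Excl(2)$ fails, and in particular if $\p\neq\np\cap\conp$, then
$\kappa\ge2$.
\item If $\p\neq\fewp$, then $\kappa=\infty$.
\end{enumerate}
\end{theorem}

Since prime factorizations are unique and easily checked, the hypothesis of
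part~3 holds if integers cannot be factored in polynomial time.

We prove the two theorems together, after four lemmas. The set of free
variables of a formula is small, and membership in it has short proofs. We
begin by showing that nothing else about it matters.

\begin{definition}
A \emph{system} $(N,U)$ assigns to each string $x$ a positive integer
$N(x)$ and a set $U(x)\subseteq[N(x)]$, where $N$ is polynomial-time
computable and polynomially bounded, and
$\{\pair{x,i}\mid i\in U(x)\}\in\np$. It has \emph{density at most $\alpha$}
if $|U(x)|\le\alpha N(x)$ for all $x$. An \emph{avoider} for it is a
function $g$ with $g(x)\in[N(x)]-U(x)$ for all $x$. For $0<\alpha<1$,
$\Avoid(\alpha)$ is the statement that every system of density at most
$\alpha$ has a polynomial-time avoider.
\end{definition}

We call $[N(x)]$ the \emph{universe}, and we allow in its place any nonempty
set that can be listed in polynomial time. When we specify a system only on
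a set of inputs that is in P, we take $N(x)=1$ and $U(x)=\emptyset$
elsewhere. Clearly $\Avoid(\alpha)$ implies $\Avoid(\alpha')$ for
$0<\alpha'<\alpha$.

\begin{lemma}\label{l:formulas}
For every system $(N,U)$ there is a polynomial-time map $x\mapsto F_x$,
whose range is in $\p$, with the following properties. $F_x$ is a 3CNF
formula satisfied by the all-false assignment. Its variables are divided,
according to their names, into $N(x)$ nonempty blocks of equal size. All
variables of block $i$ are free if $i\in U(x)$, and all are frozen
otherwise.
\end{lemma}

The construction is in the appendix. The next lemma turns one element
outside $U(x)$ into many.

\begin{lemma}\label{l:peel}
Let $\delta>0$, let $\gamma$ be a rational with $0<\gamma<1-\delta$, and
suppose that $\Avoid(\delta/(1-\gamma))$ holds. Then for every system
$(N,U)$ of density at most $\delta$, some polynomial-time function outputs
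at least $\gamma N(x)$ elements of $[N(x)]-U(x)$ on each input $x$.
\end{lemma}

\begin{proof}
Define a system on the inputs $\pair{x,S}$ with $S\subseteq[N(x)]$ and
$|S|<\gamma N(x)$. Its universe is $[N(x)]-S$ and its set is $U(x)-S$. Its
density is at most $\delta/(1-\gamma)$, whether or not $S$ meets $U(x)$, so
it has a polynomial-time avoider $g$. Start with $S=\emptyset$ and add
$g(\pair{x,S})$ to $S$ until $|S|\ge\gamma N(x)$.
\end{proof}

The remaining two lemmas are the heart of the proof. The first shrinks the
universe to constant size while nearly preserving the density. A random
sample would usually do that, but we need the density bound on every input.
The unrepresentative samples themselves form a sparse system, so an avoider
can steer clear of them.

\begin{lemma}\label{l:sample}
Suppose that $\Avoid(\alpha_0)$ holds for some $\alpha_0$. Let $(N,U)$ have
density at most $\alpha$, and let $\alpha'>\alpha$. Then there are a constant
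$t\ge1$ and a polynomial-time map
$x\mapsto(i_1,\ldots,i_t)\in[N(x)]^t$ such that, for every $x$, at most
$\alpha't$ indices $j$ have $i_j\in U(x)$.
\end{lemma}

\begin{proof}
Call a tuple in $[N(x)]^t$ bad if more than $\alpha't$ of its entries lie in
$U(x)$. Badness is an NP property: guess $\lfloor\alpha't\rfloor+1$ indices
and a witness for each. In a uniformly random tuple, the number of entries
in $U(x)$ has mean at most $\alpha t$ and variance at most $t/4$. By
Chebyshev's inequality, the fraction of bad tuples is at most
$1/(4t(\alpha'-\alpha)^2)$. Fix $t$ so that this is at most $\alpha_0$. The
bad tuples then form a system of density at most $\alpha_0$ in the
polynomial-size universe $[N(x)]^t$. Its avoider is the desired map.
\end{proof}

On a constant-size universe, we can narrow down the possibilities for the
unknown set one at a time.

\begin{lemma}\label{l:prune}
Suppose that $\Excl(k+1)$ holds. Consider a system with constant universe
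$[t]$ and sets $V(x)$ of size at most $m$. Then some polynomial-time function
outputs on each $x$ at most $k$ subsets of $[t]$, each of size at most $m$,
one of which contains $V(x)$.
\end{lemma}

\begin{proof}
We define polynomial-time functions $C_0,C_1,\ldots,C_{2^t}$. Each $C_r(x)$
is a collection of subsets of $[t]$, and we maintain that
$V(x)\in C_r(x)$ for all $x$. Let $C_0(x)$ consist of all subsets of size at
most $m$.

Given $C_r$, call $x$ \emph{active} if $C_r(x)$ has more than $k$ members
that are maximal under inclusion. For active $x$, let
$T_1(x),\ldots,T_{k+1}(x)$ be the first $k+1$ of these in some fixed order.
For $j\in[k+1]$ put
\[
B_j=\{x\mid x\text{ is active and }T_j(x)\subseteq V(x)\}.
\]
These sets are in NP. If $x\in B_j$, then $T_j(x)=V(x)$, because
$V(x)\in C_r(x)$ and $T_j(x)$ is maximal. So the $B_j$ are pairwise disjoint,
and they have an excluder $e$. For active $x$ we have
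$T_{e(x)}(x)\neq V(x)$, and we obtain $C_{r+1}(x)$ by deleting
$T_{e(x)}(x)$ from $C_r(x)$. For inactive $x$ let $C_{r+1}(x)=C_r(x)$.

Each round may raise the degree of the running time, but the number of
rounds is constant. An inactive input stays inactive, and an active one
loses one of its at most $2^t$ sets. Thus $C_{2^t}(x)$ has at most $k$
maximal members. One of them contains $V(x)$, and we output them all.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:value}]
Pairwise disjoint NP sets $B_1,\ldots,B_k$ give a system with universe
$[k]$ and $U(x)=\{j\mid x\in B_j\}$, whose density is at most $1/k$. Hence
\begin{equation}\label{e:excl}
\Avoid(\alpha)\text{ implies }\Excl(k)\text{ whenever }k\alpha\ge1.
\end{equation}
If $\Avoid(\alpha)$ fails for every $0<\alpha<1$, put $\kappa=\infty$.
Otherwise, by~\eqref{e:excl}, $\Excl(k+1)$ holds for some $k\ge1$, and we let
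$\kappa$ be the least such $k$. We claim that, for $0<\alpha<1$,
\begin{equation}\label{e:key}
\Avoid(\alpha)\text{ holds if and only if }\kappa\alpha<1.
\end{equation}
For $\kappa=\infty$ this is the definition. Let $\kappa$ be finite. Since
$\Excl(\kappa)$ fails, \eqref{e:excl} gives the ``only if'' direction.

For the other direction, let $(N,U)$ have density at most $\alpha<1/\kappa$,
and choose $\alpha'$ with $\alpha<\alpha'<1/\kappa$. Since $\kappa$ is finite,
Lemma~\ref{l:sample} applies and gives a map $x\mapsto(i_1,\ldots,i_t)$. The
sets $V(x)=\{j\in[t]\mid i_j\in U(x)\}$ form a system, and they have size at
most $m=\lfloor\alpha't\rfloor$. Lemma~\ref{l:prune} gives at most $\kappa$
sets whose union contains $V(x)$ and has size at most $\kappa m<t$. Take $j$
outside that union and output $i_j$. This is an avoider, which
proves~\eqref{e:key}.

Now fix $\beta$ and put $\delta=1-\beta$.

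\medskip\noindent\textbf{Opaque families.}
A $\beta$-family $A$ gives a system of density at most $\delta$: on input
$F\in A$, the universe is the set of variables of $F$, and $U(F)$ is the set
of free variables. Two satisfying assignments that differ on a variable
witness that it is free. So if $\Avoid(\delta)$ holds, $A$ is not opaque.

Conversely, suppose that a system of density at most $\delta$ has no
polynomial-time avoider. The formulas $F_x$ of Lemma~\ref{l:formulas} form a
$\beta$-family. It is opaque, because the block number of a frozen variable
of $F_x$ lies outside $U(x)$. By~\eqref{e:key}, an opaque $\beta$-family thus
exists exactly when $\kappa\delta\ge1$. This is part~2 of
Theorem~\ref{t:main}, and it also shows that $Y(\beta)=0$ when
$\kappa\delta\ge1$. For part~1 we may now assume that $\kappa\delta<1$.

\medskip\noindent\textbf{The lower bound on the yield.}
Let $\gamma$ be a rational with $0<\gamma<1-\kappa\delta$. Then
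$\kappa\delta/(1-\gamma)<1$, so $\Avoid(\delta/(1-\gamma))$ holds. Applying
Lemma~\ref{l:peel} to the free variables of any $\beta$-family, we find
backbones of size at least $\gamma\,n(F)$. Hence $Y(\beta)\ge1-\kappa\delta$.

\medskip\noindent\textbf{The upper bound on the yield.}
Take pairwise disjoint NP sets $B_1,\ldots,B_\kappa$ with no excluder, and
positive integers $a,b$ with $a/b\le\delta$. Since $\kappa a<b$, we can fix
disjoint sets $I_1,\ldots,I_\kappa\subseteq[b]$ of size $a$. In the universe
$[b]$, let $U(x)=I_j$ if $x\in B_j$, and let $U(x)=\emptyset$ if $x$ is in no
$B_j$. This system has density at most $\delta$, so its formulas $F_x$ form
a $\beta$-family.

A backbone of $F_x$ with more than $(1-\kappa a/b)\,n(F_x)$ variables meets
a block whose number lies in some $I_j$, and then $x\notin B_j$. Finding
such backbones would therefore give an excluder. So
$Y(\beta)\le1-\kappa a/b$, and letting $a/b$ tend to $\delta$ completes
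part~1.

Our algorithms apply to all families, and our hard families all come from
Lemma~\ref{l:formulas}. This gives the last sentence of
Theorem~\ref{t:main}.

\medskip\noindent\textbf{The value of the constant.}
Part~1 of Theorem~\ref{t:value} holds by our definition of $\kappa$. Part~2
follows, since $\kappa=1$ implies $\Excl(2)$, and an excluder for
$B,\overline B$ decides $B$.

For part~3, suppose that $\kappa$ is finite and let $L\in\fewp$. Choose a
polynomial $p\ge1$ and a polynomial-time witness relation for $L$ such that
each $x$ has at most $p=p(|x|)$ witnesses, all of length $p$. Consider inputs
$\pair{x,W}$, where $W$ is a list of at least $2\kappa p$ distinct strings of
equal length. In the universe $W$, the prefixes of witnesses for $x$ form a
system of density at most $1/(2\kappa)$. By~\eqref{e:key} it has a
polynomial-time avoider.

Start with $W$ containing only the empty string, and do the following $p$
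times. Replace each $w\in W$ by $w0$ and $w1$, and then delete strings named
by the avoider until $|W|<2\kappa p$. No prefix of a witness is ever deleted,
so the final list contains every witness. Checking its members decides
whether $x\in L$. Thus $\p=\fewp$.
\end{proof}

\subsection{Circuits}\label{ss:circuits}

Define $Y_{\mathrm{c}}(\beta)$ as $Y(\beta)$ was defined, except that the
function that finds the backbone may be computed by polynomial-size
circuits. Families must still belong to P. Here there is a zero-one law.

\begin{theorem}\label{t:circuits}
Exactly one of the following holds.
\begin{enumerate}
\item $Y_{\mathrm{c}}(\beta)=\beta$ for every $0<\beta<1$.
\item For every $0<\beta<1$ there is a $\beta$-family of 3CNF formulas on
which no polynomial-size circuit family always outputs a nonempty backbone.
\end{enumerate}
If $\np\cap\conp\not\subseteq\ppoly$, then the second alternative holds, and
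in particular $\kappa=\infty$.
\end{theorem}

For instance, suppose that on some family with 1\% of the variables frozen,
small circuits cannot find a backbone of 0.99\% of the variables. Then on
another family, with 99\% frozen, they cannot find a single frozen variable.

The proof amplifies hardness by squaring. The \emph{square} of a system
$(N,U)$ has, on input $\pair{x,y}$, the universe $[N(x)]\times[N(y)]$ and the
set $U(x)\times U(y)$.

\begin{lemma}\label{l:square}
If the square of a system has an avoider with polynomial-size circuits, then
so does the system itself.
\end{lemma}

\begin{proof}
Write the avoider of the square as $(f_1(x,y),f_2(x,y))$. Say that $y$
\emph{settles} $x$ if $f_2(x,y)\in U(y)$. In that case $f_1(x,y)\notin U(x)$.

Fix an input length $n$, and let $R$ be the maximum of $N$ on $\{0,1\}^n$.
We construct polynomial-length advice. Begin with $X=\{0,1\}^n$. As long as
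some $y\in X$ settles at least $|X|/(3R)$ members of $X$, record $y$ and
$U(y)$ and remove those members from $X$. This stops within $3R(n+1)$ steps.

If the final $X$ is nonempty, then each $y\in X$ settles less than a
$1/(3R)$ fraction of $X$. Draw $x_1,\ldots,x_s$ independently and uniformly
from $X$, where $s=R^2(n+1)$. By Hoeffding's inequality, a given $y\in X$
settles at least $s/R$ entries of this list with probability at most
$\exp(-8s/(9R^2))<2^{-n}$. So there is a list of which every $y\in X$ settles
fewer than $s/R$ entries. Add it to the advice.

On input $z\in\{0,1\}^n$, use the recorded sets $U(y)$ to test whether some
recorded $y$ settles $z$. If so, output $f_1(z,y)$. If not, then $z$ belongs
to the final $X$, and we output a most frequent value among
$f_2(x_1,z),\ldots,f_2(x_s,z)$. That value occurs at least $s/R$ times. Fewer
than $s/R$ of these $s$ values lie in $U(z)$, so the output is not in $U(z)$.
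\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:circuits}]
The two alternatives are clearly incompatible. Let
$\Avoid_{\mathrm{c}}(\alpha)$ be the circuit version of $\Avoid(\alpha)$. The
square of a system of density at most $\alpha$ has density at most
$\alpha^2$. So by Lemma~\ref{l:square}, $\Avoid_{\mathrm{c}}(\alpha^2)$
implies $\Avoid_{\mathrm{c}}(\alpha)$. Iterating, we see that
$\Avoid_{\mathrm{c}}(\alpha)$ holds for all $0<\alpha<1$ or for none.

If it holds for none, Lemma~\ref{l:formulas} gives the second alternative.
If it holds for all, the proof of Lemma~\ref{l:peel}, carried out with
circuits, gives $Y_{\mathrm{c}}(\beta)\ge\gamma$ for every rational
$0<\gamma<\beta$. Also $Y_{\mathrm{c}}(\beta)\le\beta$, since for each rational
$\beta'\in[\beta,1)$ there is a formula with exactly a $\beta'$ fraction of
its variables frozen.

Finally, let $B\in(\np\cap\conp)-\ppoly$. The pair $B,\overline B$ gives a
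system of density $1/2$, and any avoider for it decides $B$. So
$\Avoid_{\mathrm{c}}(1/2)$ fails.
\end{proof}

\subsection{Relativized Worlds}\label{ss:oracles}

In light of Theorem~\ref{t:circuits}, one might suspect that a better proof
would also eliminate the values $2,3,4,\ldots$ from Theorem~\ref{t:main}. No
relativizing proof can.

Relative to an oracle $O$, all machines may query $O$. As usual when SAT is
relativized, formulas may contain atoms $O(u_1,\ldots,u_r)$, where the $u_j$
are literals. Such an atom is true if the string of values of its arguments
is in $O$. The appendix shows that Lemma~\ref{l:formulas}, without the 3CNF
requirement, holds in this setting. The rest of Section~\ref{ss:core}
relativizes unchanged. So each oracle has a constant $\kappa^O$ that
satisfies parts~1 and~2 of Theorem~\ref{t:main} and is characterized
by~\eqref{e:key}.

\begin{theorem}\label{t:oracle}
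For every positive integer $k$ there is an oracle $O$ with $\kappa^O=k$ and
$\p^O\neq\np^O$. If $k\ge2$, the oracle also satisfies
$\p^O\neq\np^O\cap\conp^O$.
\end{theorem}

For $k=2$, this is a world where $\p\neq\np\cap\conp$ and $Y(\beta)=2\beta-1$
for all $1/2\le\beta<1$. For $k=1$, it is a world where $\p\neq\np$ and no
$\beta$-family is opaque, for any $\beta$.

The next theorem supplies the value $\infty$. It also shows that no
relativizing proof can remove the finiteness hypothesis from part~1 of
Theorem~\ref{t:value}.

\begin{theorem}\label{t:infinite}
There is an oracle $O$ relative to which $\Excl(2)$ holds and yet
$\kappa^O=\infty$.
\end{theorem}

Both proofs use the following variant of a standard certificate argument.
Partial assignments are \emph{compatible} if no two of them give different
values to the same position.

\begin{lemma}\label{l:query}
Let $D_1,\ldots,D_N$ be sets of partial assignments to the bits of an unknown
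string $z$, each partial assignment fixing at most $q$ bits. Suppose that
one cannot choose compatible members from $D_i$ for more than $m$ different
indices $i$. Then by reading at most $N^2q(q+1)$ bits of $z$ one can find a
set $T\subseteq[N]$, of size at most $m$, that contains every $i$ for which
$z$ extends a member of $D_i$.
\end{lemma}

\begin{proof}
Call a partial assignment \emph{live} if it agrees with the bits read so
far. In each round, choose a largest set $T$ for which there are compatible
live $\tau_i\in D_i$, $i\in T$, and choose such $\tau_i$. Then $|T|\le m$. If
no $D_j$ with $j\notin T$ has a live member, output $T$, which is then
correct. Otherwise read the at most $Nq$ bits fixed by the $\tau_i$, and
start a new round.

Let $w_j$ be $0$ if $D_j$ has no live member. Otherwise let $w_j$ be one more
than the largest number of unread bits fixed by a live member of $D_j$. No
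$w_j$ ever increases. In a round that gives no output, take $j\notin T$ with
$w_j>0$. By the maximality of $T$, each live member of $D_j$ conflicts with
some $\tau_i$. Both are live, so the conflict is at an unread bit, and that
bit is read in this round. Hence $w_j$ decreases. Initially
$\sum_jw_j\le N(q+1)$, which bounds the number of such rounds.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:oracle} and~\ref{t:infinite}]
Both oracles are disjoint unions $O=H\oplus G$, where $H$ is
PSPACE-complete. The \emph{levels} are the numbers $\ell_0=2$ and
$\ell_{r+1}=2^{\ell_r}$. A \emph{position} at level $\ell$ is a pair $(c,w)$,
where $w\in\{0,1\}^\ell$ and $c$ is a \emph{color}. The colors are $[k]$ for
Theorem~\ref{t:oracle} and $[\ell^2]$ for Theorem~\ref{t:infinite}. Positions
at level $\ell$ are coded in a standard way by strings of length at least
$\ell$ and at most $O(\ell)$. The set $G$ consists of positions, and $G_\ell$
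is its part at level $\ell$. The number of positions at levels below $\ell$ is
polynomial in $\ell$.

All machines carry polynomial clocks that do not depend on the oracle. We
meet a countable list of requirements, one per stage. After each stage,
$G_\ell$ has been fixed for a finite initial segment of the levels.

\medskip\noindent\textbf{The construction for Theorem~\ref{t:oracle}.}
Call $G_\ell$ \emph{legal} if it is nonempty and all its members have the same
color. A \emph{continuation} at a given stage is a set of positions that is
legal at every level and agrees with the levels already fixed. There are two
kinds of requirement.

(i) For each deterministic machine $g$, choose an unfixed level $\ell$ so
large that $g$ takes fewer than $2^{\ell-1}$ steps on $1^\ell$. It then cannot
query higher levels. Fix the remaining lower levels legally.

If $k\ge2$, run $g(1^\ell)$ with $G_\ell$ empty. Let $c$ be its output if that
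is a color, and let $c=1$ otherwise. Let $G_\ell$ consist of one unqueried
position of color $c$.

If $k=1$, run $g(1^\ell)$ with $G_\ell=\{(1,1^\ell)\}$. If it does not accept,
add to $G_\ell$ an unqueried position $(1,w)$ such that $w$ begins with $0$.
In both cases the final choice of $G_\ell$ leaves the computation unchanged.

(ii) Consider each triple consisting of a deterministic machine, a
nondeterministic machine $M$, and a rational $0<\alpha<1/k$. Relative to any
oracle, let $N(x)$ be the length of the first machine's output on $x$ (or $1$
if that is empty), and let
$U(x)=\{i\in[N(x)]\mid M\text{ accepts }\pair{x,i}\}$. Every system has this
form. If some continuation makes $|U(x)|>\alpha N(x)$ for some $x$, fix the
levels according to that continuation, far enough to cover all queries that
these computations can make. Otherwise do nothing.

\medskip\noindent\textbf{Hardness.}
If $k=1$, requirement (i) keeps out of $\p^O$ the $\np^O$ set of those
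$1^\ell$ for which $G_\ell$ contains a position whose $w$ begins with $0$.

If $k\ge2$, let $B_c=\{1^\ell\mid\ell\text{ is a level and }G_\ell\text{ has
color }c\}$. These $\np^O$ sets partition a set in P, so each is in
$\np^O\cap\conp^O$. By (i) they have no excluder relative to $O$. Hence they
are not all in $\p^O$. Moreover $\Avoid(1/k)$ fails relative to $O$, so
$\kappa^O\ge k$.

\medskip\noindent\textbf{The avoider.}
To get $\kappa^O\le k$, we give an avoider for any system whose density
relative to $O$ is at most a rational $\alpha<1/k$. The stage for the
corresponding triple did nothing. So the density bound holds for \emph{every}
continuation at that stage.

Let $q=q(|x|)\ge|x|$ be a polynomial that bounds $N(x)$ and the running times
of the two machines on $x$ and on the pairs $\pair{x,i}$. Let $\ell$ be the
largest level that is at most $q$. Higher levels cannot be queried. Handling
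finitely many $x$ by a table, we may assume that $\ell$ exists and was unfixed
at that stage. Read all of $G$ below level $\ell$. If $2^\ell\le q^2+q$, read
$G_\ell$ too, compute $U(x)$ with the help of $H$, and output an element
outside it.

Otherwise compute $N=N(x)$, and let $\rho$ be the partial assignment that
records the level-$\ell$ queries and answers in that computation. By a
\emph{certificate for $i$} we mean the record of the level-$\ell$ queries and
answers along an accepting path of $M$ on $\pair{x,i}$, where level-$\ell$
queries are answered in any self-consistent way and all other queries are
answered truthfully.

Consider each color $c$ such that all ``yes'' answers in $\rho$ have color
$c$. Let $D^c_i$ be the set of certificates for $i$ that are compatible with
$\rho$ and whose ``yes'' answers all have color $c$. Suppose that there were
compatible members of $D^c_i$ for more than $\alpha N$ indices $i$. Together
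with $\rho$ they would fix at most $q^2+q<2^\ell$ positions. Their ``yes''
positions, those of $\rho$, and one unfixed position of color $c$ would form a
legal level that agrees with all of them. Substituting it for $G_\ell$ would
give a continuation with the same value of $N(x)$ and with $|U(x)|>\alpha N$.
That is impossible.

So Lemma~\ref{l:query} applies to $D^c_1,\ldots,D^c_N$, with $z$ the
characteristic string of $G_\ell$. It gives a set $T_c$ of size at most
$\alpha N$. The choices in each of its rounds can be made in polynomial space
from $x$ and the bits of $G$ already read, and hence in polynomial time with
$H$.

The true color $c$ of $G_\ell$ is among those considered. For that color, the
record of every actual accepting path on $\pair{x,i}$ belongs to $D^c_i$, so
$U(x)\subseteq T_c$. The union of all the sets $T_c$ has size at most
$k\alpha N<N$, and we output an element outside it. This proves
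Theorem~\ref{t:oracle}.

\medskip\noindent\textbf{The changes for Theorem~\ref{t:infinite}.}
We now maintain an integer $d$, initially $0$, which never decreases. A
continuation must agree with the fixed levels and have at most $\ell/2^d$
positions, of any colors, at each unfixed level $\ell$. Levels are always fixed
according to a current continuation. So the final $G$ is a continuation at
every stage.

Requirement (i) is treated as in the case $k\ge2$, except that we also take
$\ell\ge2^d$, leave skipped levels empty, and treat each machine infinitely
often. Given $0<\alpha<1$, consider the inputs $1^\ell$ with
$\ell\ge1/\alpha$ a level. In the universe $[\ell^2]$, the colors that occur in
$G_\ell$ form a system of density at most $\alpha$, since $|G_\ell|\le\ell$. By
(i) it has no polynomial-time avoider relative to $O$. Thus $\kappa^O=\infty$.

Requirement (ii) now concerns each pair of nondeterministic machines
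$M_1,M_2$. If some continuation makes both accept a common input, fix enough
of it to preserve that. Otherwise increase $d$ by one.

Suppose that $M_1$ and $M_2$ accept disjoint sets relative to $O$, and let $d$
be the value at the start of their stage. No continuation at that point made
both accept a common input, and every level $\ell$ then unfixed has
$|G_\ell|\le\ell/2^{d+1}$. On input $x$, choose $q$ and $\ell$ as before, again
handling finitely many $x$ by a table, and read the lower levels. For $i=1,2$,
let $D_i$ be the set of certificates for $M_i$ accepting $x$ that have at most
$\ell/2^{d+1}$ ``yes'' answers.

If a member of $D_1$ were compatible with a member of $D_2$, then replacing
$G_\ell$ by their at most $\ell/2^d$ ``yes'' positions would give a
continuation on which both machines accept $x$. So Lemma~\ref{l:query} applies
with $N=2$ and $m=1$. The set $T$ that it gives contains the index of any
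machine that actually accepts $x$. Outputting an index outside $T$ is an
excluder, and as before it runs in polynomial time relative to $O$.
\end{proof}

\section{Related Work}\label{s:related}

The question comes from Hemaspaandra and Narv\'aez~\cite{HN17}, whose use of
easily recognized sets of satisfiable formulas descends from Borodin and
Demers~\cite{BD76}. Under their hypothesis, Theorems~\ref{t:main}
and~\ref{t:value} raise $(50-\epsilon)\%$ to one half and lower
$(2\epsilon)\%$ to one variable, and Theorem~\ref{t:oracle} shows that
relativizing proofs stop there. Their later paper~\cite{HN19} assumes only
$\p\neq\np$ and shows that deciding whether a large backbone exists can be
hard. The case $k=1$ of Theorem~\ref{t:oracle} is an obstacle to getting opaque
families from that weaker hypothesis. Kilby, Slaney, Thi\'ebaux, and
Walsh~\cite{KSTW05} proved that backbones are hard to approximate on general
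formulas, where there is no easily checked guarantee of a large backbone.

The closest precedents for Theorem~\ref{t:main} that we know are in
computability theory. Jockusch~\cite{Joc89} showed that the problems of
computing a $k$-valued diagonally nonrecursive function, $k\ge2$, form a strict
hierarchy under uniform reductions and are equivalent under nonuniform ones.
Cenzer and Hinman~\cite{CH08} studied the problem of excluding one of $t$
recursively enumerable sets, no $m+1$ of which intersect, and found that its
possible Medvedev degrees are governed by $\lceil t/m\rceil$.
Lemma~\ref{l:prune} is a polynomial-time counterpart of that rounding
phenomenon. In our setting one cannot wait to see which witnesses are
enumerated first, and the universe grows with the input.
Lemma~\ref{l:sample} deals with the growth, and Theorem~\ref{t:infinite} shows
that, in some relativized world, excluders alone cannot.

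The constant-round induction in Lemma~\ref{l:prune} is in the spirit of
Watanabe's proof~\cite{Wat88} that $\p=\up$ puts all constant-ambiguity NP sets
in P. Carleton et al.~\cite{CCHNTW26} recently extended that result. The
separability of disjoint NP pairs was studied by Grollmann and
Selman~\cite{GS88}, and Beyersdorff~\cite{Bey08} studied disjoint tuples, with
a focus on completeness and proof systems. The list-pruning argument for
part~3 of Theorem~\ref{t:value} is a standard one. Lemma~\ref{l:square}
combines the case distinction behind Jockusch's nonuniform equivalence with the
kind of advice construction used by Ko~\cite{Ko83} and by Amir, Beigel, and
Gasarch~\cite{ABG03}.

Our oracles use established methods. The diagonalization is that of Baker,
Gill, and Solovay~\cite{BGS75}. Lemma~\ref{l:query} adapts the certificate
argument of Blum and Impagliazzo~\cite{BI87}, Hartmanis and
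Hemachandra~\cite{HH90}, and Tardos~\cite{Tar89}. Fortnow and
Rogers~\cite{FR02} used restricted generic oracles to settle the relativized
relationships between separability and one-way functions. Our constructions
follow their pattern. In particular, the oracle of Theorem~\ref{t:infinite} is
a version of their size-bounded generic oracles, which, as noted
in~\cite{CCHNTW26}, give $\p=\up\neq\fewp$.

\section{Conclusions}

We showed that, on polynomial-time recognizable families, one constant
$\kappa\in\{1,2,\ldots,\infty\}$ determines the tradeoff between the fraction of
variables guaranteed to be frozen and the fraction that deterministic
polynomial time can find. Each value occurs relative to some oracle, while for
polynomial-size circuits only the two extremes are possible. The hardness of
factoring implies $\kappa=\infty$. The hypothesis $\p\neq\np\cap\conp$ implies
$\kappa\ge2$ and, by relativizing arguments, no more.

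Two questions remain. The yield is a supremum, and we do not know whether it
must be attained when it is positive. Also, our results concern algorithms that
never err. A randomly chosen variable is frozen with probability at least
$\beta$, so randomized algorithms with constant error would need a different
classification.

\appendix
\section*{Appendix: Construction of the Formulas Claimed in
Section~\ref{ss:core}}

We prove Lemma~\ref{l:formulas}. Schaefer~\cite{Sch78} showed that it is
NP-complete to decide, given a list of triples of literals, whether some
assignment gives each triple both a true and a false literal. That condition on
a triple is expressed by two clauses of size three, and it is preserved when
all variables are complemented. So from $x$ and $i\in[N(x)]$ we can compute in
polynomial time a 3CNF formula $\varphi_{x,i}$ that is satisfiable exactly when
$i\in U(x)$, and whose set of satisfying assignments is closed under
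complementation. We regard all the formulas for a given $x$ as being over
variables $y_1,\ldots,y_L$, for one polynomially bounded $L\ge1$. Some of these
variables need not occur.

Block $i$ of $F_x$ has its own $2L+1$ variables
$s,p_1,\ldots,p_L,q_1,\ldots,q_L$. For each $j\in[L]$ it has the clauses
\[
(\overline{p_j}\lor s),\qquad(\overline{q_j}\lor s),\qquad
(\overline{s}\lor p_j\lor q_j).
\]
It also has each clause of $\varphi_{x,i}$, with every literal $y_j$ replaced
by $\overline{q_j}$ and every literal $\overline{y_j}$ replaced by
$\overline{p_j}$. Each clause has a negative literal, so the all-false
assignment satisfies the block.

Suppose that the block has another satisfying assignment. Then $s$ is true in
it, and so for each $j$ at least one of $p_j$ and $q_j$ is true. Give $y_j$ the
value of $p_j$. If $\overline{q_j}$ is true then $y_j$ is true, and if
$\overline{p_j}$ is true then $\overline{y_j}$ is true. So $\varphi_{x,i}$ is
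satisfied. Hence, if $i\notin U(x)$, all variables of the block are frozen.

If $i\in U(x)$, let $a$ satisfy $\varphi_{x,i}$. Setting $s$ to true,
$p_j=a_j$, and $q_j=\overline{a_j}$ satisfies the block. So does the same
setting with the complement of $a$ in place of $a$. Each variable of the block
is true in one of these two assignments and false in the all-false one. So all
of them are free.

Let $F_x$ be the conjunction of the $N(x)$ blocks. The blocks are satisfiable
and share no variables, so a variable is frozen in $F_x$ exactly when it is
frozen in its block. To make the range recognizable, we make the construction
reveal its input, as is done in~\cite{HN17} following Galil~\cite{Gal74}: each
variable's name includes $x$ and its block number. To test whether a string is
in the range, read $x$ from its first variable, compute $F_x$, and compare.
This proves the lemma.

Relative to an oracle, the Cook--Levin construction, with oracle atoms checking
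the query steps, gives a formula $\varphi_{x,i}(y_1,\ldots,y_L)$ that is
satisfiable exactly when $i\in U(x)$. Let block $i$ have its own variables
$s,y_1,\ldots,y_L$ and consist of the formula
\[
(\overline{s}\land\overline{y_1}\land\cdots\land\overline{y_L})\ \lor\
\bigl(s\land(\varphi_{x,i}(y_1,\ldots,y_L)\lor
\varphi_{x,i}(\overline{y_1},\ldots,\overline{y_L}))\bigr).
\]
If $\varphi_{x,i}$ is unsatisfiable, only the all-false assignment satisfies the
block. Otherwise every variable of the block takes both values among its
satisfying assignments. The rest of the construction is unchanged.

\end{document}
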